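# How Much Spatial Enrichment Is Enough? Fixed-$T$ Dynamic Spatial Panels with Misspecified Loadings

Claude

*Autonomous unpublished manuscript*

## Abstract

In a short dynamic panel without spatial interaction, a quasi-likelihood that describes the factor loadings by a linear projection and a covariance matrix remains consistent when that description is wrong. Bai and Chen (2026) carry this likelihood to spatial panels by adding spatial lags to the projection. We ask how much enrichment restores the robustness. Adding lags does not suffice: in a stationary panel with independent individual effects, the asymptotic bias stays away from zero as the number of lags grows. No other smooth finite-dimensional enrichment of the mean and covariance suffices either, and the rate at which the bias can fall depends on the number of factors. With two or more factors, the smallest worst-case bias attainable with $q$ parameters is $1/q$ up to logarithms. With one factor, it lies between $\exp(-Cq)$ and $\exp(-cq^{1/3})$. Explicit likelihoods attain both upper bounds.

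## 1 Introduction

Correlated-random-effects likelihoods are attractive in short panels partly because their model for the heterogeneity need not be true. The projection of Chamberlain (1982) can be read as a definition. The likelihood of Bai (2013, 2024) depends on the individual effects or loadings only through a few sample moments, so estimating those moments is enough even when the loadings are arbitrary constants.

Bai and Chen (2026) extend this approach to dynamic spatial panels. Their spatially enriched random-loadings (SERL) specification projects the loadings on controls such as $y_0,Wy_0,\ldots,W^Ly_0$ and treats the residuals as independent across units. Their theory assumes that the specification is correct. They suggest that a finite $L$ may otherwise serve as an approximation, and in their simulations the first lag removes most of the bias while later lags do not help.

This paper asks how large a working model for the loadings must be before its misspecification stops mattering. We allow the conditional mean and covariance to be any functions of $W$, indexed smoothly by $q$ parameters and possibly by the structural parameters as well. There are three results.

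First, enriching only the mean leaves a bias in the spatial and dynamic coefficients that does not vanish as $L\to\infty$. This happens with independent individual effects and a stationary initial condition. Second, with two or more factors, every working model has worst-case asymptotic bias at least of order $1/q$, up to logarithms, and a simple model attains $1/q$. Third, with one factor the bias still cannot be removed, but it can be made to fall faster than any power of $q$, without any smoothness of the loading spectrum.

The central idea is that a robust working model must be nearly invariant under a group. A small change in the structural parameters changes the implied loadings by a linear filter in $W$. After a closed loop in the parameter space, these filters need not multiply to the identity. With two factors, their products include rotations of the loading vector through an angle that varies with the eigenvalue of $W$. Repeating such a rotation creates fine spectral detail at small cost. With one factor there are no rotations.

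The closest fixed-$T$ work avoids a likelihood for the loadings. Yang (2018) and Li and Yang (2021) recognize the difficulty created by the initial condition and recenter the score. Li, Miao and Yang (2026) do so with interactive fixed effects, and Kuersteiner and Prucha (2020) use GMM. These papers show that consistent estimating equations exist. We determine how close a working likelihood can come to them, a question for which we know of no earlier bounds.

Several ideas have precedents. Cox and Reid (1987) observed that the equations defining an orthogonal nuisance parameter may be incompatible when the parameter of interest is a vector. Lancaster (2002) solved them for the panel autoregression, and Amari and Kumon (1988) used parallel transport to study estimating functions. Arellano and Bonhomme (2009) construct random-effects distributions that reduce bias as $T$ grows, and Battey and Reid (2024) study consistency under a misspecified nuisance component. Our counting arguments follow Kolmogorov and Tikhomirov (1959). The one-factor construction uses the exponential spectrum of Bloomfield (1973), whose spatial counterpart is due to LeSage and Pace (2007).

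Section 2 defines the model and the working likelihoods. Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix.

## 2 Dynamic Spatial Panel Model with Enriched Loadings

### 2.1 Model

We observe $y_0,\ldots,y_T\in\mathbb R^N$, where
$$y_t=\rho Wy_t+\phi y_{t-1}+\Lambda f_t+\varepsilon_t,\qquad t=1,\ldots,T.$$
Regressors and time effects are omitted. There are $r$ factors, normalized by $F=(f_1,\ldots,f_T)'=(I_r,F_2')'$. Let $D=\operatorname{diag}(\sigma_1^2,\ldots,\sigma_T^2)$ and $\theta=(\rho,\phi)'$, and let $\vartheta$ collect $\theta$, $F_2$ and the variances. The parameter space $\Theta$ is compact and convex, with $|\rho|<1$ and $\sigma_t^2>0$.

**Assumption 1 (Weights).** $W$ is symmetric with eigenvalues in a closed interval $\mathcal I\subset[-1,1]$. Their empirical distribution converges weakly to a law $\mu$ whose density is bounded away from zero on $\mathcal I$.

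Nearest-neighbor weights on a ring or a square torus are examples.

**Assumption 2 (Data).**

1. $T\ge2r+1$. The true $\vartheta$ lies in a compact set $\Theta_0\subset\operatorname{int}\Theta$ with nonempty interior. On $\Theta_0$, $\rho\phi\ne0$ and any $r$ rows of $F$ are linearly independent.
2. The error paths $\varepsilon_i\in\mathbb R^T$ are iid with mean zero, covariance $D$ and finite fourth moments. They are independent of $Z=(y_0,\Lambda)$.
3. For every continuous $h$, $N^{-1}Z'h(W)Z\to_p\int h\Psi\,d\mu$. Here $\Psi$ is measurable and $\kappa^{-1}I\preceq\Psi(\omega)\preceq\kappa I$ for a fixed $\kappa>1$.

The loadings may be fixed or random, and spatially dependent. Every continuous $\Psi$ arises from a Gaussian $Z$ whose columns have covariances $\Psi_{ab}(W)$. We call $z=(\vartheta,\Psi)$ a *truth*. The *benchmark* is the truth with $\Psi\equiv I_{r+1}$ and a fixed $\vartheta_0\in\operatorname{int}\Theta_0$.

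### 2.2 Working Likelihoods

Let $u_i\in\mathbb R^T$ be unit $i$'s path of $u_t=(I_N-\rho W)y_t-\phi y_{t-1}$. Define
$$\Xi=(F'D^{-1}F)^{-1},\qquad p=D^{-1}F\Xi,\qquad G=(-F_2,\ I_{T-r})'.$$
Then $u_i$ splits into two uncorrelated parts,
$$b_i=p'u_i=\lambda_i+p'\varepsilon_i,\qquad w_i=G'u_i=G'\varepsilon_i .$$

A *working model* is a family of functions $\hat m_{\vartheta,\eta}:\mathcal I\to\mathbb R^r$ and positive definite $\hat S_{\vartheta,\eta}:\mathcal I\to\mathbb R^{r\times r}$. It specifies the following Gaussian law given $y_0$. The $w_i$ are iid $\mathcal N(0,G'DG)$ and independent of the $b_i$. The $r$ cross sections formed by the coordinates of $b_i$ have means $\hat m_a(W)y_0$ and covariances $\hat S_{ab}(W)$. The quasi-maximum likelihood (QML) estimator maximizes the implied likelihood of the outcomes over $(\vartheta,\eta)$.

A Gaussian model for the loadings with covariance $\hat V(W)$ corresponds to $\hat S=\hat V+\Xi$, although we do not require $\hat S\succeq\Xi$. SERL of order $L$ takes $\hat m$ polynomial of degree at most $L$ and $\hat S=\Sigma_\eta+\Xi$ constant.

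Write $\|\cdot\|_\infty$ for the supremum norm on $\mathcal I$ and $\|\cdot\|_2$ for the $L^2(\mu)$ norm.

**Assumption 3 (Regularity).**

1. $\eta$ ranges over a compact convex subset of $[-1,1]^q$. The functions $\hat m,\hat S$ are piecewise continuous in $\omega$, with fixed break points, and twice continuously differentiable in $(\vartheta,\eta)$.
2. Measure a partial derivative by $\|\hat S^{-1/2}(\partial\hat S)\hat S^{-1/2}\|_\infty+\|\hat S^{-1/2}\partial\hat m\|_\infty$. First and second derivatives in $\vartheta$ have size at most $K$, and first derivatives in $\eta$ have size at most $M$, where $K,M\ge2$.
3. The model is correctly specified at the benchmark.

Positive constants $c,C$ depend only on $T,r,\mu,\Theta,\Theta_0,\vartheta_0,\kappa$ and $K$.

### 2.3 Limiting Criterion

Let $L_T$ be the $T\times T$ lag matrix, and put
$$\mathcal C=(1-\rho\omega)I_T-\phi L_T,\qquad s=(1-\rho\omega)^{-1}.$$
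Consider the experiment in which $\omega\sim\mu$, $(y_0,\lambda)\sim\mathcal N(0,\Psi(\omega))$, $\varepsilon\sim\mathcal N(0,D)$ independently, and
$$u=\mathcal Cy-\phi e_1y_0=F\lambda+\varepsilon.$$

The normalized negative log-likelihood is a sum of traces $N^{-1}\operatorname{tr}h(W)$ and normalized quadratic forms in the columns of $Z$ and $\varepsilon$. By Assumptions 1 and 2 and Chebyshev's inequality, it converges in probability to the Kullback–Leibler divergence of the working law in this experiment, plus a constant. Compactness and equicontinuity make the convergence uniform. Let $Q_z(\tilde\vartheta)$ be this divergence minimized over $\eta$. The QML estimator converges to the set of minimizers $\vartheta^*$ of $Q_z$, which we call *pseudo-true values*.

Let $\Sigma=\Psi+\operatorname{diag}(0,\Xi)$ be the covariance of $(y_0,b)$ given $\omega$. Equivalently, $y_0\sim\mathcal N(0,v)$ and $b\mid y_0\sim\mathcal N(my_0,S)$. We also write $z=(\vartheta,\Sigma)$. Define
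$$\mathcal K(\Sigma;\vartheta,\eta)=\frac12\int\Big[\operatorname{tr}(\hat S^{-1}S)-\log\det(\hat S^{-1}S)-r+v\,(m-\hat m)'\hat S^{-1}(m-\hat m)\Big]d\mu,$$
and call $\Phi(\vartheta,\Sigma)=\min_\eta\mathcal K$ the *misfit*.

Tildes mark objects computed at a candidate $\tilde\vartheta$. Put $\Delta=\tilde\vartheta-\vartheta$ and $A=\tilde{\mathcal C}\mathcal C^{-1}$. Since $\tilde u=Au+(\phi A-\tilde\phi I)e_1y_0$ and $u=Fb+DG(G'DG)^{-1}w$,
$$\tilde b=Hb+\gamma y_0+\zeta,\qquad H=\tilde p'AF,\qquad \gamma=\tilde p'(\phi A-\tilde\phi I)e_1 .\tag{1}$$
Here $\zeta$ is linear in $w$. Its variance $n$, and the derivative of $n$ in $\omega$, are $O(|\Delta|^2)$. The covariance of $(y_0,\tilde b)$ is therefore
$$\tilde\Sigma=X\Sigma X'+\operatorname{diag}(0,n),\qquad X=\begin{pmatrix}1&0\\ \gamma&H\end{pmatrix}.\tag{2}$$
The chain rule for divergences gives
$$Q_z(\tilde\vartheta)=\Gamma_z(\tilde\vartheta)+\Phi(\tilde\vartheta,\tilde\Sigma).\tag{3}$$
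The term $\Gamma_z$ is the divergence from the true law of $(\omega,y_0,\tilde b,\tilde w)$ to the law that keeps $(\omega,y_0,\tilde b)$ and makes $\tilde w$ an independent $\mathcal N(0,\tilde G'\tilde D\tilde G)$ vector. It does not depend on the working model, and it vanishes at $\vartheta$.

**Remark 1 (No spatial interaction).** If $\mu$ is a point mass, constant $\hat m$ and $\hat S$ give $\Phi\equiv0$. The true $\vartheta$ then minimizes (3) whatever the loadings are. This is the robustness that we seek to extend.

Call a working model *basis-free* if it does not depend on $\vartheta$ and its misfit is unchanged by $(m,S)\mapsto(Hm,HSH')$ for constant $H$. We require this only when $v\equiv1$, $H$ is within $1/K$ of $I_r$, and $(m,S)$ is uniformly within $1/K$ of its benchmark value. A family that is closed under changes of basis of the loadings has this invariance, provided its parameter bounds do not bind.

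## 3 Asymptotic Bias under Large $N$ and Fixed $T$

### 3.1 Enrichment of the Mean

Consider the classical design with $r=1$, $f_t\equiv1$, iid $\lambda_i\sim\mathcal N(0,\sigma_\lambda^2)$ and independent iid $\mathcal N(0,\sigma^2)$ errors. Let $\rho,\phi>0$ and $\rho+\phi<1$, and let the process start in the infinite past. Fit SERL with unrestricted projection coefficients. Let $\Sigma_\eta$ range over a compact subinterval of $(0,\infty)$ whose interior contains $\int\operatorname{Var}(\lambda\mid y_0,\omega)\,d\mu$.

**Theorem 1 (Long-running initial condition).** *In this design, under Assumptions 1 and 2, there are $\epsilon>0$ and $L_0$ such that every pseudo-true value of SERL of any order $L\ge L_0$ satisfies $|\theta^*-\theta|\ge\epsilon$.*

The initial outcome is more informative about the effects at larger eigenvalues of $W$. The residual loadings are therefore spatially correlated even after an exact projection. This does not contradict the theorem of Bai and Chen (2026), whose Assumption 2 fails in this design.

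### 3.2 Two or More Factors

Divide $\mathcal I$ into $J$ bands of equal length. The *band model* makes $\hat m$ and $\hat S$ constant on each band. It imposes $|\hat m|\le C$ and $C^{-1}I\preceq\hat S\preceq CI$ for a sufficiently large $C$.

**Theorem 2 (Two or more factors).** *Let $r\ge2$, and let Assumptions 1 and 2 hold.*

*(i) For every working model satisfying Assumption 3, there is a truth with continuous $\Psi$ at which every pseudo-true value satisfies*
$$|\vartheta^*-\vartheta|\ \ge\ \frac{c}{q\log^2(qM)} .$$
*If the model is basis-free, the same bound holds for $|\theta^*-\theta|$.*

*(ii) The band model is basis-free and satisfies Assumption 3 with $q=Jr(r+3)/2$ and $M\le C$. At every truth, all its pseudo-true values satisfy $|\vartheta^*-\vartheta|\le C/q$.*

Thus no finite-dimensional model in this class is robust, and the band model is optimal up to logarithms when $M$ is polynomial in $q$.

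### 3.3 One Factor

The *exponential model* uses a fixed number $J$ of bands. On each band it sets
$$\hat S=e^{-2P},\qquad \hat m=e^{-P}R,$$
for polynomials with $\deg P\le L$ and $\deg R\le C_0L^3$, both bounded by $L^4$ on the band. It treats $e^{P(W)}b-R(W)y_0$ as white noise.

**Theorem 3 (One factor).** *Let $r=1$, and let Assumptions 1 and 2 hold.*

*(i) Theorem 2(i) holds with its lower bound replaced by $e^{-Cq}M^{-C}$.*

*(ii) For suitable constants $J,C_0$ and all large $L$, the exponential model is basis-free and satisfies Assumption 3 with $q\asymp L^3$ and $M\le CL^8$. At every truth, all its pseudo-true values satisfy*
$$|\vartheta^*-\vartheta|\le C\exp(-cq^{1/3}).$$

Part (ii) does not come from approximating $\Psi$, which is only measurable. The misfit may stay large. The bias is small because the misfit is nearly unchanged by the filters in (1).

**Remark 2 (Number of parameters).** Suppose $M$ is polynomial in $q$. To bring the worst-case asymptotic bias below $N^{-1/2}$, order $\log^3N$ parameters suffice with one factor. With two factors, at least order $\sqrt N/\log^2N$ are needed. These statements concern the probability limit at each fixed $q$. We do not derive a limiting distribution with $q$ growing.

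## 4 Conclusion

The robustness of correlated-random-effects likelihoods does not extend exactly to dynamic spatial panels. Adding spatial lags to the mean leaves a permanent bias. Enriching the covariance as well reduces the bias very quickly with one factor, but only in proportion to the number of parameters with two or more.

The analysis covers symmetric weights, no regressors, and working models that are functions of $W$. The exponent in the one-factor rate is not determined, and finite-sample performance has not been examined.

# Appendix: Proofs

We use three classical facts about a compact interval with normalized Lebesgue measure (DeVore and Lorentz, 1993). Let $E_\varrho$ be its Bernstein ellipse with parameter $\varrho>1$, and let $P$ be a polynomial of degree at most $d$.

- **(P1)** $\sup|P|\le C(d+1)^{2/j}\|P\|_{L^j}$ for $j=1,2$.
- **(P2)** $|P|\le\varrho^d\sup|P|$ inside $E_\varrho$, where the supremum is over the interval.
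- **(P3)** A function analytic and bounded by $B$ inside $E_\varrho$ is within $2B\varrho^{-d}/(\varrho-1)$ of a polynomial of degree at most $d$ on the interval.

We also use that, on compact sets of nondegenerate Gaussian laws, the divergence and the squared Hellinger distance are comparable to the squared distance between parameters.

## A Properties of the Limiting Criterion

**Lemma 1 (Separation).** *For every truth and every $\tilde\vartheta\in\Theta$, $c|\Delta|^2\le\Gamma_z(\tilde\vartheta)\le C|\Delta|^2$.*

*Proof.* The upper bound holds because $\Gamma_z$ is nonnegative, vanishes at $\vartheta$ and has bounded second derivatives.

Let $V=\operatorname{Var}(\lambda\mid y_0,\omega)\succeq\kappa^{-1}I$ and $\Omega=D+FVF'$. Given $(\omega,y_0)$, the true covariance of $\tilde u$ with $\tilde w$ is $A\Omega A'\tilde G$. Under the comparison law it is $\tilde D\tilde G$. Hence
$$\|A\Omega A'\tilde G-\tilde D\tilde G\|_2\le C\sqrt{\Gamma_z}.\tag{4}$$

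*The spatial and dynamic coefficients.* Let $g$ be the first column of $G$ and $\tilde g$ the last column of $\tilde G$. Then $\tilde g_T=1$ and $g_T=0$. Also $g_1\ne0$, because rows $2,\ldots,r+1$ of $F$ are independent. So $g'L_T^{T-1}=0$, while $c_0=\tilde g'L_T^{T-1}Dg=\sigma_1^2g_1\neq0$.

Premultiply the last column in (4) by $g'A^{-1}$ and use $g'\Omega=g'D$. The result is
$$\|e\|_2\le C\sqrt{\Gamma_z},\qquad e=\tilde g'ADg-g'A^{-1}\tilde D\tilde g,$$
and $e$ does not involve $\Psi$. Put $\epsilon_\rho=1-\tilde\rho/\rho$, $\epsilon_\phi=\tilde\phi-\phi$ and $\pi=1+\epsilon_\rho(s-1)$. Then
$$A=I+[\epsilon_\rho(s-1)I-\epsilon_\phi sL_T](I-\phi sL_T)^{-1},\qquad A^{-1}=(I-\phi sL_T)\sum_{j\ge0}\frac{(\tilde\phi sL_T)^j}{\pi^{j+1}} .$$
As a polynomial in $s$, $\tilde g'ADg$ has $s^T$ coefficient $\epsilon_\rho\phi^{T-1}c_0$, whereas $\pi^{T-1}g'A^{-1}$ has degree at most $T-1$. So $e\equiv0$ forces $\epsilon_\rho=0$. In that case $g'A^{-1}$ has degree at most $T-2$, and the $s^{T-1}$ coefficient of $e$ is $-\epsilon_\phi\phi^{T-2}c_0$. Thus $e\equiv0$ implies $\tilde\theta=\theta$.

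Near $\theta$ we have $A^{-1}=2I-A+O(|\tilde\theta-\theta|^2)$. Up to this error, $e$ is a polynomial whose $s^T$ and $s^{T-1}$ coefficients are $\epsilon_\rho\phi^{T-1}c_0$ and $-\epsilon_\phi\phi^{T-2}c_0+O(\epsilon_\rho)$. Equivalence of norms gives $\|e\|_2\ge c|\tilde\theta-\theta|$ locally. Compactness of $\Theta_0\times\Theta$ extends this bound globally.

*The factors and variances.* We use the minors of Anderson and Rubin (1956); see also Bai and Mones (2025). Since $A=I+O(\sqrt{\Gamma_z})$, integrating in (4) gives
$$(D-\tilde D+F\bar VF')\tilde G=O(\sqrt{\Gamma_z}),\qquad \bar V=\int V\,d\mu .$$
The matrix in parentheses is thus within $O(\sqrt{\Gamma_z})$ of one of rank at most $r$. Fix $t$ and disjoint index sets $I_1,I_2$ of size $r$ that omit $t$. The minor on rows $I_1\cup\{t\}$ and columns $I_2\cup\{t\}$ equals
$$\pm(\sigma_t^2-\tilde\sigma_t^2)\det F_{I_1}\det\bar V\det F_{I_2}.$$
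Hence $D-\tilde D=O(\sqrt{\Gamma_z})$. It follows that $F'\tilde G=(F_2-\tilde F_2)'=O(\sqrt{\Gamma_z})$. ∎

**Lemma 2 (Smoothness).** *Let Assumption 3 hold. Restrict $\Sigma$ to have $v\equiv1$ and to lie between two fixed positive multiples of $I$.*

*(a) $\log(1+\sqrt{\mathcal K})$ is $C$-Lipschitz in $(\vartheta,\Sigma)$, with the supremum norm, and $CM$-Lipschitz in each coordinate of $\eta$.*

*(b) $\sqrt\Phi$ is bounded and $C$-Lipschitz.*

*(c) The second derivatives of $\tilde\vartheta\mapsto\mathcal K(\tilde\Sigma;\tilde\vartheta,\eta)$ are bounded by $C(1+\mathcal K)$.*

*Proof.* Put $d=\hat S^{-1/2}(m-\hat m)$ and $\mathsf T=\hat S^{-1/2}S\hat S^{-1/2}$. Let $\mathsf k(\omega)$ be the integrand of $\mathcal K$. Then
$$\|\mathsf T-I\|\le C(\sqrt{\mathsf k}+\mathsf k),\qquad |d|^2\le\mathsf k,\qquad\|\hat S^{-1}\|\le C(1+\mathsf k).$$
The differential of $\mathsf k$ is
$$\operatorname{tr}\!\big[\hat S^{-1/2}(\partial\hat S)\hat S^{-1/2}(I-\mathsf T-dd')\big]+\operatorname{tr}\!\big[(\hat S^{-1}-S^{-1})\partial S\big]+2d'\hat S^{-1/2}(\partial m-\partial\hat m).$$
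So $|\partial\mathcal K|\le C(\sqrt{\mathcal K}+\mathcal K)$, with an extra factor $M$ for derivatives in $\eta$. This proves (a). Part (b) follows because $\Phi$ vanishes at the benchmark. Every term of a second derivative is bounded by $C(1+\|\hat S^{-1}\|+|d|^2)$, which proves (c). ∎

## B Transport of the Misfit

Let $\mathcal B$ be the set of $(\vartheta,\Sigma)$ with $\Sigma$ continuous, $v\equiv1$, and $|\vartheta-\vartheta_0|+\|\Sigma-\Sigma_0\|_\infty\le\delta$, where $\Sigma_0$ is the benchmark value. For a small constant $\delta$, all its members are truths. Define the *regret*
$$\mathcal R(z)=Q_z(\vartheta)-\min Q_z.$$

**Lemma 3 (Regret).** *For small $\delta$, every $z\in\mathcal B$ and every pseudo-true value satisfy $\mathcal R(z)\le C|\vartheta^*-\vartheta|^2$. For a basis-free model, $\mathcal R(z)\le C|\theta^*-\theta|^2$.*

*Proof.* By (3) and Lemmas 1 and 2,
$$c|\vartheta^*-\vartheta|^2\le Q_z(\vartheta^*)\le\Phi(z)\le C\delta^2 .$$
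So $\vartheta^*$ is interior. Hold $\eta$ at its optimum for $\vartheta^*$. The divergence then has zero gradient at $\vartheta^*$, and its Hessian is bounded by Lemma 2(a) and (c). Hence
$$Q_z(\tilde\vartheta)\le\min Q_z+C|\tilde\vartheta-\vartheta^*|^2.\tag{5}$$
Taking $\tilde\vartheta=\vartheta$ proves the first claim.

For the second, let $\tilde\vartheta$ be $\vartheta^*$ with $\theta^*$ replaced by $\theta$. Then $A=I$, $\gamma=0$, and $H$ is constant and close to $I_r$. Invariance, (2) and Lemma 2(b) give $\sqrt{\Phi(\tilde\Sigma)}\ge\sqrt{\Phi(\Sigma)}-C|\Delta|^2$. Therefore
$$Q_z(\tilde\vartheta)-Q_z(\vartheta)\ge(c-C\delta)|\Delta|^2\ge0,$$
and (5) applies. ∎

From now on, $\beta\in(0,1]$ is any number with $\mathcal R\le\beta^2$ on $\mathcal B$. By Lemma 3, the lower bounds in Theorems 2 and 3 follow from the same lower bounds on $\beta$.

Let $\mathcal A$ be the differential of $X$ in (2) with respect to $\tilde\vartheta$ at $\tilde\vartheta=\vartheta$. Since $p'F=I_r$,
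$$\mathcal A=\begin{pmatrix}0&0\\ p'(\phi\,d\mathcal C\,\mathcal C^{-1}-d\phi\,I)e_1&\ p'd\mathcal C\,\mathcal C^{-1}F-p'dF\end{pmatrix}.\tag{6}$$
Along a Lipschitz path $\vartheta(t)$, solve $\dot X=\mathcal A[\dot\vartheta]X$ with $X(0)=I$. The *transport* of $\Sigma$ is $z(t)=(\vartheta(t),X(t)\Sigma X(t)')$. It preserves $v\equiv1$. For a loop at $\vartheta_0$, the terminal value of $X$ is called its *holonomy*. Holonomies form a group.

**Lemma 4 (Transport).** *If the path has length $\ell$ and $z(t)$ stays in $\mathcal B$, the misfits at its two ends differ by at most $C(\ell\beta+\beta^2)$.*

*Proof.* Cut the path into $\lceil\ell/\beta\rceil$ pieces of length at most $\beta$. Let $z_1,z_2$ be the ends of one piece. With truth $z_1$ and candidate $\vartheta_2$, equation (2) gives $\tilde\Sigma=\Sigma_2+O(\beta^2)$. By (3) and Lemmas 1 and 2,
$$\Phi(z_1)=Q_{z_1}(\vartheta_1)\le Q_{z_1}(\vartheta_2)+\beta^2\le\Phi(z_2)+C\beta^2 .$$
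Reversing the piece gives the opposite inequality. Sum over the pieces. ∎

**Lemma 5 (Packing).** *Let $\epsilon\le1$. Suppose more than $(CqM/\epsilon)^q$ members of $\mathcal B$ share the same $\vartheta$, and their covariances are pairwise at least $\epsilon$ apart in $\|\cdot\|_2$. Then one of them has misfit at least $c\epsilon^2$.*

*Proof.* Suppose all misfits are below $(c'\epsilon)^2$. Divide $[-1,1]^q$ into cubes of side at most $c'\epsilon/(qM)$. Two of the best-fitting $\eta$ lie in the same cube. By Lemma 2(a), a single working law has $\sqrt{\mathcal K}\le Cc'\epsilon$ for both members. Hellinger distance is at most the square root of divergence and obeys the triangle inequality. The two covariances are therefore within $Cc'\epsilon$, a contradiction for small $c'$. ∎

## C Lower Bounds

Put $d_t=\sigma_t^{-2}$. Differentiating $p'=\Xi F'D^{-1}$ gives
$$\partial p'/\partial d_t=\Xi f_te_t'(I-Fp').\tag{7}$$
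The leverage $h_t=(Fp')_{tt}$ is below one, because the other rows of $F$ have rank $r$. By (6), moving $d_t$ alone does not change $X$.

### C.1 Proof of Theorem 2(i)

Make a fixed linear change of the coordinates of $b$ so that $\Sigma_0=I$. This conjugates all holonomies by a constant matrix.

*Constant holonomies.* Hold $\theta$ fixed. Then $X=\operatorname{diag}(1,H)$ and $dH=-p'dF\,H$, which does not depend on $\omega$. Lift the coordinate vector fields of $(F_2,D)$ to the space of $(F_2,D,H)$ by this equation. For $t>r$, (7) shows that the bracket of the fields for $d_t$ and $F_{ta}$ moves only $H$, in the direction $-(1-h_t)\Xi f_te_a'H$. These directions span all $r\times r$ matrices, because $f_{r+1},\ldots,f_T$ span $\mathbb R^r$.

The Chow–Rashevskii theorem states that, when vector fields and their brackets span every tangent space, the length distance along paths tangent to those fields induces the usual topology (Montgomery, 2002, Chapter 2). Hence every $\operatorname{diag}(1,H)$ with constant $H$ near $I_r$ is the holonomy of a loop, whose length tends to zero as $H\to I_r$.

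*A holonomy that varies with $\omega$.* Let $U_1$ be the holonomy of a square of side $\tau_0$ in the $(\phi,d_T)$ plane. It is real analytic in $\omega$. By (6), with a suitable orientation, its lower right block is $I+\tau_0^2\mathsf R+O(\tau_0^3)$, where
$$\mathsf R=\frac{\partial p'}{\partial d_T}L_T\mathcal C^{-1}F=\sum_{j=1}^{T-1}\phi^{j-1}s^j\,\frac{\partial p'}{\partial d_T}L_T^jF .$$
The coefficient of $s^{T-1}$ is $\phi^{T-2}(1-h_T)\Xi f_Tf_1'$, which has rank one in any coordinates. Since $r\ge2$, its symmetric part is not a multiple of the identity. There are therefore orthonormal $x_1,x_2\in\mathbb R^r$ for which $x_2'\mathsf Rx_2-x_1'\mathsf Rx_1$ is nonconstant in $\omega$.

Embed $x_1,x_2$ in $\mathbb R^{r+1}$ with zero first coordinate. Put $a_1=x_2'U_1x_2$ and $a_2=x_1'U_1^{-1}x_1$. For small $\tau_0$, both are near one, and
$$a_1a_2=1+\tau_0^2(x_2'\mathsf Rx_2-x_1'\mathsf Rx_1)+O(\tau_0^3)$$
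is nonconstant.

*A rotation.* Define $E_1=x_1x_2'$ and $E_2=U_1x_2x_1'U_1^{-1}$. For small $t>0$,
$$U=(I+\tfrac t2E_1)(I-tE_2)(I+\tfrac t2E_1)$$
is the holonomy of a short loop. It is the identity on the common kernel of $E_1$ and $E_2$. On the complementary plane with basis $(\sqrt{a_1}\,x_1,\sqrt{a_2}\,U_1x_2)$, its matrix is
$$\begin{pmatrix}1-\tau^2/2&\tau-\tau^3/4\\-\tau&1-\tau^2/2\end{pmatrix},\qquad\tau=t\sqrt{a_1a_2}.$$
Multiplying the first basis vector by $(1-\tau^2/4)^{1/2}$ turns this into a rotation through the angle $\psi$ with $\cos\psi=1-\tau^2/2$. Thus
$$U=B\operatorname{Rot}(\psi)B^{-1},\qquad E_1=\nu B\,e_1e_2'\,B^{-1},\tag{8}$$
where $\operatorname{Rot}$ acts on the first two coordinates of the new basis. As $\tau_0,t\to0$, $\nu\to1$ and $B$ tends to an orthogonal matrix, uniformly in $\omega$.

Fix $\tau_0$ and $t$ small. All powers of $U$ are then uniformly close to orthogonal matrices. Consequently, whenever $\|Y-I\|_\infty$ is small, repeating this loop any number of times from $(\vartheta_0,YY')$ stays well inside $\mathcal B$.

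The angle $\psi$ is analytic and nonconstant. Replace $U$ by a fixed power, and $\psi$ by the corresponding multiple, so that $2\psi$ sweeps a full period on an interval where it is monotone. A change of variables and Parseval's identity give
$$\int\Big|\sum_jc_je^{2\mathrm ij\psi}\Big|^2d\mu\ \ge\ c\sum_jc_j^2\tag{9}$$
for all real $c_j$.

*Random products.* Let $k$ be large, let $\epsilon_1$ be a small constant, and put $a=\epsilon_1/\sqrt{k\log k}$. For signs $\xi_1,\ldots,\xi_k$, alternate the loops with holonomies $U$ and $I+a\xi_jE_1$. The total length is at most $Ck$. After $j$ rounds the holonomy is $U^jY_j$, where
$$Y_j=(I+a\xi_jE^{(j)})Y_{j-1},\qquad Y_0=I,\qquad E^{(j)}=U^{-j}E_1U^j .$$
The matrices $E^{(j)}$ are bounded and are $Ck$-Lipschitz in $\omega$.

Let the signs be independent and uniform. For each $\omega$, $Y_j$ is a martingale. Stop it when $\|Y_j-I\|$ first exceeds $C_1\epsilon_1\le1/2$. The stopped increments are at most $Ca$. For a large constant $C_1$, Azuma's inequality bounds the probability of stopping by $k^{-4}$. With probability $1-O(1/k)$, no stopping occurs on a grid of spacing $k^{-3}$.

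For a grid point $\omega$ and $|\omega'-\omega|\le k^{-3}$, the matrix $\hat Y_j=Y_j(\omega)^{-1}Y_j(\omega')$ satisfies
$$\hat Y_j=\big[I+a\xi_jY_j(\omega)^{-1}\{E^{(j)}(\omega')-E^{(j)}(\omega)\}Y_{j-1}(\omega)\big]\hat Y_{j-1}.$$
So $\|\hat Y_j-I\|\le Ca/k$. On this event,
$$\max_j\|Y_j-I\|_\infty\le C\epsilon_1 .\tag{10}$$
Orthogonality of martingale increments also gives
$$\mathbb E\|Y_j-I\|_2^2\le Cka^2,\qquad \mathbb E\Big\|Y_k-I-a\sum_j\xi_jE^{(j)}\Big\|_2^2\le Ck^2a^4 .$$
By Markov's inequality, at least half of all sign vectors satisfy both (10) and
$$\Big\|Y_kY_k'-I-a\sum_j\xi_j\big(E^{(j)}+E^{(j)\prime}\big)\Big\|_2\le C\epsilon_1a\sqrt k .\tag{11}$$
For these vectors the transport from the benchmark stays in $\mathcal B$. Lemma 4 bounds the terminal misfit by $Ck\beta$.

*Separation.* At least $2^{k-1}/(k+1)$ of these vectors have the same sum. A Hamming ball of radius $k/4$ has at most $2^ke^{-k/8}$ points. We can therefore select $e^{k/8}/(2k+2)$ of them that differ pairwise in at least $k/4$ places.

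Let $(c_j)$ be the difference of two selected vectors. The skew part of $e_1e_2'$ commutes with $\operatorname{Rot}$, and it cancels because $\sum_jc_j=0$. Hence (8) gives
$$\sum_jc_jE^{(j)}=\tfrac\nu2B\,\mathsf S\,B^{-1},\qquad \mathsf S=\mathsf S',\qquad\|\mathsf S\|_F^2=2\Big|\sum_jc_je^{2\mathrm ij\psi}\Big|^2 .$$
Since $B$ is nearly orthogonal, the symmetric part of this sum has norm at least $c\|\mathsf S\|_F$. Take $\epsilon_1$ small. Then (9) and (11) show that the terminal covariances $U^kY_kY_k'U^{k\prime}$ are separated by $ca\sqrt k\ge c/\sqrt{\log k}$.

Choose $k=\lceil C_2q\log(qM)\rceil$ with $C_2$ large. Lemma 5 applies and yields $c/\log k\le Ck\beta$. Thus $\beta\ge c/\{q\log^2(qM)\}$. ∎

### C.2 Proof of Theorem 3(i)

*Paths.* Let $r=1$. Varying $d_T$ moves $p$ along the line $p_0+\tau\dot p$, where $\dot p=e_T/f_T-p_0$ and $\tau$ is a smooth reparameterization of $d_T$. We have $\dot p'F=0$ and $\dot p'L_T^{T-1}F=(1-h_T)/f_T\ne0$.

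Fix a small constant $\ell_0$, and let $\rho_j=\rho_0+j\ell_0/k$ for $j=0,\ldots,k$. Choose $\tau_1,\ldots,\tau_k\in[-\ell_0/k,\ell_0/k]$ among the multiples of $e^{-k}\ell_0/k$. There are at least $e^{k^2}$ choices. Starting at the benchmark, for each $j$ in turn set $\tau=\tau_j$ and move $\rho$ from $\rho_{j-1}$ to $\rho_j$. Finally set $\tau=0$.

These paths have a common endpoint and length at most $C\ell_0$. Their transports stay in $\mathcal B$, so the terminal misfits are at most $C\beta$.

*Separation.* By (6), $d\log S=2p'(d\log\mathcal C)F$. For two different choices, the terminal values of $\log S$ differ by
$$g(\omega)=2\sum_{j=0}^kc_j\,\chi\Big(\frac1{1-\rho_j\omega}\Big),\qquad\chi(s)=\sum_{i=1}^{T-1}\frac{(\phi s)^i}{i}\,\dot p'L_T^iF .$$
The $c_j$ are successive differences of the difference between the two choices, padded with zeros. Some $c_j$ has $|c_j|\ge e^{-k}\ell_0/k$, and $\chi$ has degree exactly $T-1$.

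The polynomial $P=g\prod_l(1-\rho_l\omega)^{T-1}$ has degree at most $(k+1)(T-1)$, and
$$|P(1/\rho_j)|\ge c|c_j|\prod_{l\ne j}|1-\rho_l/\rho_j|^{T-1}\ge e^{-Ck}.$$
Here we used $\prod_{l\ne j}|\rho_j-\rho_l|=j!\,(k-j)!\,(\ell_0/k)^k\ge(\ell_0/2e)^k$. By (P1) and (P2), $|P(1/\rho_j)|\le e^{Ck}\|g\|_2$. So the terminal covariances are $e^{-Ck}$-separated.

Lemma 5 applies with $k=\lceil C_2(q+\log M)\rceil$ for large $C_2$. It gives $\beta\ge e^{-Ck}$. ∎

## D Upper Bounds

Let $\bar z$ be the truth obtained by replacing $\Psi$ with its $\mu$-average on each band. Let $\mathcal L_z(\tilde\vartheta,\eta)$ be the limiting negative log-likelihood.

### D.1 Proof of Theorem 2(ii)

After rescaling the entries of $\hat m$ and $\hat S$, Assumption 3 holds with $M\le C$. The best fit is given by band averages, which lie inside the bounds, so the model is basis-free. It is correctly specified under $\bar z$, at some $\bar\eta$.

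The criterion depends on $\Psi$ only through a term $\int\operatorname{tr}(\mathsf N\Psi)\,d\mu$. Within a band, $\mathsf N$ depends on $\omega$ only through $A$, and $\partial A/\partial\omega=O(|\tilde\theta-\theta|)$. Hence, uniformly in $\eta$,
$$|\mathcal L_z-\mathcal L_{\bar z}|\le C|\tilde\theta-\theta|/J.$$
A minimizer satisfies $\mathcal L_z(\vartheta^*,\eta^*)\le\mathcal L_z(\vartheta,\bar\eta)=\mathcal L_{\bar z}(\vartheta,\bar\eta)$. By Lemma 1,
$$c|\vartheta^*-\vartheta|^2\le\mathcal L_{\bar z}(\vartheta^*,\eta^*)-\mathcal L_{\bar z}(\vartheta,\bar\eta)\le C|\vartheta^*-\vartheta|/J .\qquad∎$$

### D.2 Proof of Theorem 3(ii)

Constants without the subscript $J$ do not depend on $J$.

*Profiling.* On one band, let $\langle\cdot\rangle$ denote the $\mu$-average, and let $\mathbb E$ be conditional on $\omega$. Define
$$\mathcal N(\tilde b)=\min\big\{\langle\mathbb E(e^P\tilde b-Ry_0)^2\rangle:\ \langle P\rangle=0\big\},$$
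with only the degrees of $P$ and $R$ restricted. Optimizing over a common scale shows that the band contributes $\frac12\{1+\log\mathcal N(\tilde b)\}$ to $\mathcal L_z$ per unit mass.

We have $\operatorname{Var}(\tilde b\mid y_0,\omega)\ge c$ and $\mathbb E\tilde b^2\le C$. Together with Jensen's inequality, these imply that at the minimizer
$$c\le\mathcal N\le C,\qquad1\le\langle e^{2P}\rangle\le C,\qquad\langle R^2\rangle\le C .$$
In particular $\langle|P|\rangle=2\langle P_+\rangle\le C$. By (P1), $\sup|P|\le C_JL^2$ and $\sup|R|\le C_JC_0L^3$. The bounds $L^4$ therefore do not bind for large $L$, and the model is basis-free. Using Chebyshev coefficients, rescaled to $[-1,1]$, as parameters gives Assumption 3 with $M\le CL^8$.

Let $\mathcal W_z(\tilde\vartheta)$ collect the Jacobian terms and the part of $\mathcal L_z$ due to $\tilde w$. The coefficients of $\tilde w$ on $(y_0,\lambda)$ are $O(|\Delta|)$, as are their derivatives in $\omega$. Hence $|\mathcal W_z-\mathcal W_{\bar z}|\le C|\Delta|^2/J$.

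Let $\bar S$ be the value of $S$ under $\bar z$. By (1),
$$\Gamma_{\bar z}(\tilde\vartheta)=\tfrac12\int\log(H^2+n/\bar S)\,d\mu+\mathcal W_{\bar z}(\tilde\vartheta)-\mathcal W_{\bar z}(\vartheta).$$
Lemma 1 then gives
$$Q_z(\tilde\vartheta)-Q_z(\vartheta)\ge(c-C/J)|\Delta|^2+\tfrac12\min_{\text{bands}}\mathcal D,\qquad \mathcal D=\log\frac{\mathcal N(\tilde b)}{\mathcal N(b)}-\big\langle\log(H^2+n/\bar S)\big\rangle .\tag{12}$$
Taking $P=0$ and $R$ constant shows that $\mathcal N(b)\le\bar S$.

*Absorbing the initial outcome.* Let $(P,R)$ attain $\mathcal N(\tilde b)$. The function $\gamma$ is rational, with its only pole at $1/\rho$. By (P2), $|e^P\gamma|\le\exp(C_JL^2)$ inside the band's ellipse $E_{1+1/L}$ for large $L$. For large $C_0$, (P3) gives a polynomial of degree at most $C_0L^3$ within $e^{-L}$ of $e^P\gamma$.

Subtract this polynomial from $R$ and call the result $R_1$. Since $\zeta$ is independent of $(y_0,b)$ and $\langle e^{2P}\rangle\ge1$,
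$$\mathcal N(\tilde b)\ge\langle\mathbb E(e^PHb-R_1y_0)^2\rangle+\underline n-Ce^{-L},\tag{13}$$
where $\underline n$ is the minimum of $n$ on the band.

*Global bound.* Replace $H$ in (13) by its value $H_0$ at a point of the band. Because $\langle e^{2P}\rangle\le C$, this costs $C/J$. Thus
$$\frac{\mathcal N(\tilde b)}{\mathcal N(b)}\ge H_0^2+\frac{\underline n}{\bar S}-\frac CJ-Ce^{-L}.$$
The function $H^2+n/\bar S$ is bounded away from zero and Lipschitz on the band. So $\mathcal D\ge-C/J-Ce^{-L}$ when $J$ and $L$ are large. By (12), for any fixed $\delta_0>0$, every pseudo-true value is within $\delta_0$ of $\vartheta$ once $J$ and $L$ are large enough.

*Local bound.* Choose $\delta_0$ so that $|\Delta|\le\delta_0$ implies $|H-1|\le1/2$ inside a fixed Bernstein ellipse of $\mathcal I$. By (P3), $\log H$ is within $Ce^{-cL}$ of a polynomial of degree at most $L$ with the same band average. Adding this polynomial to $P$ in (13) gives
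$$\mathcal N(\tilde b)\ge e^{2\langle\log H\rangle}\mathcal N(b)+\underline n-Ce^{-cL}.$$
Therefore
$$\mathcal D\ge\log\Big(1+\frac{\underline n}{e^{2\langle\log H\rangle}\bar S}\Big)-\Big\langle\log\Big(1+\frac n{H^2\bar S}\Big)\Big\rangle-Ce^{-cL}\ge-\frac{C|\Delta|^2}J-Ce^{-cL}.$$
The last step uses that $n$ and its derivative are $O(|\Delta|^2)$. Fix $J$ large. Then (12) yields $|\vartheta^*-\vartheta|^2\le Ce^{-cL}$, and $q\asymp L^3$. ∎

## E Proof of Theorem 1

*The true conditional variance.* Put $x=\phi s\in(0,1)$. In the limiting experiment, $y_0=s\lambda/(1-x)$ plus independent noise of variance $s^2\sigma^2/(1-x^2)$. Hence
$$V=\operatorname{Var}(\lambda\mid y_0,\omega)=\Big(\frac1{\sigma_\lambda^2}+\frac1{\sigma^2}\,\frac{1+x}{1-x}\Big)^{-1},\qquad S=V+\frac{\sigma^2}T .$$
Both are strictly decreasing in $\omega$.

*The limit in $L$.* Let $Q_L$ be the SERL criterion, and let $Q_\infty$ be the criterion in which the conditional mean $\tilde m$ is fitted exactly. Since $\tilde m$ is jointly continuous in $(\tilde\vartheta,\omega)$, polynomial approximation gives $Q_L\to Q_\infty$ uniformly on $\Theta$. Near $\vartheta$,
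$$Q_\infty(\tilde\vartheta)=\Gamma_z(\tilde\vartheta)+\tfrac12\Big(\log\int\tilde S\,d\mu-\int\log\tilde S\,d\mu\Big).$$
At $\vartheta$, (2) and (6) give $\partial\tilde S/\partial\tilde\phi=2\alpha S$, where
$$\alpha=-\sum_{j=1}^{T-1}(1-j/T)\,\phi^{j-1}s^j$$
is also strictly decreasing in $\omega$. Two strictly decreasing functions have positive covariance, so
$$\frac{\partial Q_\infty}{\partial\tilde\phi}(\vartheta)=\frac{\operatorname{Cov}_\mu(\alpha,S)}{\int S\,d\mu}>0 .$$
Thus $Q_\infty(\vartheta)>\min Q_\infty$.

*The bias falls on $\theta$.* If $\tilde\theta=\theta$, the working law of $u$ given $y_0$ has a covariance that does not depend on $\omega$. The best such Gaussian law has the true conditional mean and covariance $D+F(\int V\,d\mu)F'$. In $Q_\infty$ this law is attained at the true $(F,D)$. So $Q_\infty\ge Q_\infty(\vartheta)>\min Q_\infty$ on the set $\{\tilde\theta=\theta\}$.

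By continuity and compactness, $Q_\infty$ exceeds its minimum by a fixed positive amount on $\{|\tilde\theta-\theta|\le\epsilon\}$ for some $\epsilon>0$. Uniform convergence excludes that set from the minimizers of $Q_L$ for all large $L$. ∎
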